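# Beyond Bi-Lipschitz Embeddings: Near Neighbor Search under Wasserstein and Tree Mover's Distances with Approximation $O(\log\log n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Lipschitz representations of multisets and graphs allow structured data to be searched with Euclidean tools, at an approximation factor given by their distortion. We show that search can be exponentially more accurate than any such embedding guarantees. For $n$-point multisets in any dimension, and every fixed $p\ge1$, we give a near neighbor data structure for the $p$-Wasserstein distance with approximation $O(\log\log n)$. For $N$ stored objects and any fixed $\rho>0$, it uses space $N$ and query time $N^\rho$, up to factors polynomial in $\log N$ and the size of one object. The best previous approximations known to us are $\tilde O(\log n)$ for $p=1$ and polynomial in $n$ for $p=2$. The same guarantee holds for graphs under the Tree Mover's Distance of any fixed depth. We also show that the optimal average distortion of $2$-Wasserstein embeddings into Hilbert space, fitted to the data, is $\Theta(\sqrt{\log n})$ in every dimension $d\geq3$.

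## 1 Introduction

Point clouds and graphs are naturally compared by optimal matching. This leads to the Wasserstein distances on multisets and, by recursion over neighborhoods, to the Tree Mover's Distance (TMD) on graphs [8]. Sverdlov's thesis [21] argues that invariant networks should preserve these distances quantitatively. It presents FSW-GNN, a message-passing network that is bi-Lipschitz with respect to TMD, and leaves the size of the distortion open.

One of the main reasons to want small distortion is retrieval. An embedding of distortion $D$ turns Euclidean near neighbor search into $O(D)$-approximate search in the original metric [6]. This suggests asking about the task itself.

**Question 1.** How accurately can a database of multisets or graphs be searched in sublinear time?

We show that approximation $O(\log\log n)$ is attainable, where $n$ is the number of points or vertices in one object. The main idea is to represent an object by a *convex set* of probability distributions, which encodes all fractional multisets close to it. Each database object selects a distribution from its set, so that the selections reveal as little information as possible. A query selects from a slightly larger set. The two selections then differ, in relative entropy, by at most the information lost through enlarging the sets. The total information lies between a constant and $O(\log n)$, so one of $O(\log\log n)$ successive enlargements loses only a small fraction of it.

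This representation depends on the database. Trained networks also depend on their data, which leads to a second question.

**Question 2.** How accurate can a Euclidean embedding be, if it is fitted to the data and has to preserve distances only on average?

For the $2$-Wasserstein distance, the answer is $\Theta(\sqrt{\log n})$.

**Contributions.**

- We give $O(\log\log n)$-approximate near neighbor search for Wasserstein distances and for TMD (Theorem 3.1).
- We identify a property of metric spaces that suffices for fast search and is preserved when passing to multisets (Theorems 3.4 and 3.7).
- We determine the optimal average distortion of the $2$-Wasserstein distance on $n$ points (Theorem 4.1).

Full proofs appear in the appendix.

### 1.1 Related Works

**Embeddings of multisets.** Dym et al. [11] construct sorting-based embeddings of the $2$-Wasserstein distance with distortion $O(n^2)$. Andoni, Naor and Neiman [2] show that Wasserstein spaces over $\mathbb R^3$ with $p>1$ contain snowflakes of all finite metrics. The lower bound in Theorem 4.1 is an instance of their construction. The upper bound follows the plan behind Naor's average John theorem for normed spaces [19]: a nonlinear spectral gap, followed by duality.

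**Search under the Earth Mover's Distance.** For $p=1$, the early data structures use embeddings into $\ell_1$ [1, 7, 15]. Jayaram, Waingarten and Zhang [16] obtain approximation $\tilde O(\log n)$ over $\ell_q^d$, $1\le q\le2$, by data-dependent hashing. This is the closest earlier work. They also distinguish points that lie near many database points from points that do not, and a version of this distinction appears in our proof. For $p=2$ we know of no earlier polylogarithmic approximation. For TMD, iterating the embedding of [1] loses logarithmic factors at every level.

**Data-dependent search.** Trees that alternate between hashing and removing dense balls are standard [3, 5]. A double logarithm first appeared in Indyk's data structure for $\ell_\infty$ [13]. The connection between search, nonlinear spectral gaps and average distortion is developed in [3, 4, 17]. We also use Csiszár's Pythagorean inequality [9] and a variant of the Poisson matching lemma of Li and Anantharam [18].

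## 2 Problem Setting

**Wasserstein distances.** For a metric space $(\Omega,\mathsf d)$, let $\mathcal S_n(\Omega)$ be the set of its $n$-point multisets. We call their elements *atoms*. For $1\le p<\infty$,

$$W_p(X,Y)=\min_{\sigma\in S_n}\Big(\sum_{i=1}^n\mathsf d(x_i,y_{\sigma(i)})^p\Big)^{1/p}.$$

We identify a multiset with a measure of mass $n$. Replacing permutations by couplings extends $W_p$ to a metric on finitely supported measures of mass $n$, and $W_p^p$ is convex in each argument.

**Tree Mover's Distance.** Consider graphs with at most $n$ vertices and features in $\mathbb R^d$. We use the definition in [21], which follows [8]. The distance between two rooted trees is the $\ell_1$ distance between their root features, plus the $W_1$ distance between their multisets of child subtrees. The distance $\mathrm{TMD}^t$ between two graphs is the $W_1$ distance between their multisets of depth-$t$ computation trees. All multisets are padded to size $n$ with blank trees, which consist of one node with feature $0$.

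**Near neighbor search.** A database of $N\geq 2$ points and a radius $r>0$ are given. In the *$c$-approximate near neighbor problem*, a query $Y$ within distance $r$ of the database must be answered by a database point within distance $cr$. Data structures are randomized, and must answer each fixed query correctly with probability at least $1-1/N$.

**Conventions.** Logarithms are natural unless a base is shown. Balls are closed. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. We count arithmetic operations and treat polynomial-size convex programs as solved exactly. Remark B.1 explains why finite precision suffices.

## 3 Main Results

**Theorem 3.1.** *(Proof in Appendix D.) Fix $p\in[1,\infty)$, $q\in[1,2]$, $t\in\mathbb N$ and $\rho>0$. The $c$-approximate near neighbor problem has a data structure with polynomial preprocessing time, space $N\cdot P$ and query time $N^\rho\cdot P$ in each of the following settings.*

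| Objects | Distance | $c$ | $P$ |
|---|---|---|---|
| $\mathcal S_n(\ell_q^d)$ | $W_p$ | $O(\log\log n)$ | $\mathrm{poly}(n,d,\log N)$ |
| $\mathcal S_n(\Omega)$, for any finite metric space $\Omega$ | $W_p$ | $O(\log\log(n\lvert\Omega\rvert))$ | $\mathrm{poly}(n,\lvert\Omega\rvert,\log N)$ |
| graphs with at most $n$ vertices | $\mathrm{TMD}^t$ | $O(\log\log n)$ | $\mathrm{poly}(n,d,\log N)$ |

*The implicit constants depend only on $p,q,t,\rho$. The degree of $P$ does not depend on $\rho$.*

### 3.1 From channels to search

One step of search assigns symbols to the database points. The symbols should be informative, and a query should be able to predict the symbol of its neighbor.

A *dataset* $w$ in a metric space $\mathcal X$ is a finite list of points, with positive weights that sum to one.

**Definition 3.2 (Channel).** A *channel* for a dataset $w$ and a radius $r$ is a randomized construction of

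- a finite alphabet $\Sigma$;
- for each data point $X$, a distribution $\nu_X$ on $\Sigma$ and a *certificate* $a(X)\ge0$;
- a *query rule*, which assigns a distribution $\hat\nu_Y$ on $\Sigma$ to every $Y\in\mathcal X$.

We require that, for each data point $X$ and each $Y$ within distance $r$ of it,

$$\mathbb E\,\mathrm{KL}(\nu_X\|\hat\nu_Y)\le\mathbb E\,a(X).\tag{1}$$

Writing $\bar\nu=\sum_Xw(X)\nu_X$, we define

$$\mathrm{gain}=\mathbb E\sum_Xw(X)\,\mathrm{KL}(\nu_X\|\bar\nu),\qquad \mathrm{cost}=\mathbb E\sum_Xw(X)\,a(X).$$

The channel is *hard* if each $\nu_X$ is a point mass, at a symbol $h(X)$.

The gain is the expected mutual information between $X\sim w$ and its symbol. For a hard channel it equals $\mathbb E\,H(h(X))$.

**Definition 3.3 (Splittable space).** Let $\rho\in(0,1)$, $D\ge1$ and $M\ge8$. The space $\mathcal X$ is *$(\rho,D,M)$-splittable* if the following holds for all $w$ and $r$. Suppose that every ball of radius $Dr$ centered at a data point has weight less than $1/2$. Then there is a hard channel for $(w,r)$ with

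$$|\Sigma|\le M,\qquad a(X)\le M,\qquad \mathrm{gain}\ge1/M,\qquad \mathrm{cost}\le\rho\cdot\mathrm{gain}.$$

We also require efficiency. Computing a distance, and storing and evaluating the query rule, must take resources polynomial in $M$ and the size of one point. The construction time may also depend polynomially on the number of data points.

**Theorem 3.4.** *(Proof in Appendix C.) A $(\rho,D,M)$-splittable space has a $(D+1)$-approximate near neighbor data structure with polynomial preprocessing time, space $N\cdot P$ and query time $N^{16\rho}\cdot P$. Here $P$ is polynomial in $M$, $\log N$ and the size of one point.*

*Proof idea.* Split the database recursively. Along a typical path the gains add up to at most $\log N$, so the costs add up to at most $\rho\log N$. The query explores every path to which it assigns probability at least $N^{-16\rho}$.

By the next lemma, it is enough to construct channels that are not hard.

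**Lemma 3.5.** *(Proof in Appendix A.) For each $\varepsilon\in(0,1)$ there is $\lambda\ge1$ such that every channel can be made hard, with the same alphabet, no smaller gain, and certificates $2\varepsilon+\lambda a(X)$.*

### 3.2 Multisets over splittable spaces

We now describe the convex sets mentioned in the introduction. Fix a multiset $Z$ with atoms $z_1,\dots,z_n$, a radius $R_0>0$, and a finite *codebook* $Q\subseteq\Omega$ that contains these atoms. Let $\Gamma$ be the polytope of all $\gamma:[n]\times Q\to[0,\infty)$ such that

$$\sum_{b\in Q}\gamma(j,b)=1\ \text{ for all }j,\qquad \sum_{j,b}\gamma(j,b)\,\mathsf d(z_j,b)^p\le R_0^p.$$

Each $\gamma\in\Gamma$ transports $Z$ to the measure $\mu_\gamma=\sum_{j,b}\gamma(j,b)\delta_b$. Let the alphabet consist of the pairs $(j,b)$ and one extra symbol $*$, and let $m$ be its size. Define a distribution $\nu_\gamma$ by

$$\nu_\gamma(j,b)=\frac1{2m}+\frac{\gamma(j,b)\,\mathsf d(z_j,b)^p}{2R_0^p},$$

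with the remaining mass on $*$. The map $\gamma\mapsto\nu_\gamma$ is affine, and all entries of $\nu_\gamma$ are at least $1/(2m)$. We call this construction the *chart* at $(Z,R_0,Q)$.

**Lemma 3.6.** *(Proof in Appendix A.) For all $\gamma,\gamma'\in\Gamma$,*

$$W_p(\mu_\gamma,\mu_{\gamma'})^p\le(2R_0)^p\,\|\nu_\gamma-\nu_{\gamma'}\|_1.$$

TMD combines a root feature with a multiset of subtrees, so we allow atoms of several *types*. Given spaces $\Omega_1,\dots,\Omega_k$ and positive integers with $n_1+\dots+n_k=n$, we equip $\prod_i\mathcal S_{n_i}(\Omega_i)$ with the $\ell_p$-sum of the distances $W_p$. Equivalently, we use $W_p$ over the disjoint union, where different types are at infinite distance. A chart then uses only pairs $(j,b)$ of the same type.

**Theorem 3.7.** *(Proof in Appendix B.) For each $p\in[1,\infty)$ and $\rho\in(0,1)$ there are $\rho_0\in(0,1)$ and $C$ with the following property. If $\Omega_1,\dots,\Omega_k$ are $(\rho_0,D_0,M_0)$-splittable, then $\prod_i\mathcal S_{n_i}(\Omega_i)$ is $(\rho,D,M)$-splittable with*

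$$D=C\big(D_0+\log\log(nM_0)\big),\qquad M=C(nM_0)^{C_1},$$

*where $C_1$ is an absolute constant. The same conclusion, with $D_0=1$, holds for $\mathcal S_n(\Omega)$ whenever $\Omega$ has at most $M_0$ points and $M_0\geq8$.*

*Proof idea.* We build a polynomial-size codebook from the atoms that have many other atoms nearby. If it approximates most of the data well, we use the chart and the enlargement argument from the introduction. Otherwise, many multisets contain rare atoms. A rare atom is informative about the multiset that contains it, and we describe it using the channels of the ground space.

The double logarithm enters additively. Repeating the theorem a fixed number of times therefore does not raise it to a power.

## 4 The Optimal Distortion of Data-Dependent Embeddings

Let $X,X'$ be independent samples from a dataset $w$. A map $F$ from $\mathcal S_n(\ell_2^d)$ to a Hilbert space has *average distortion* at most $D$ for $w$ if it is $1$-Lipschitz on the whole space and

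$$\mathbb E\,W_2(X,X')^2\le D^2\,\mathbb E\,\|F(X)-F(X')\|^2.$$

After rescaling, an embedding with bi-Lipschitz distortion $D$ has this property for every $w$.

**Theorem 4.1.** *(Proof in Appendix E.) For all $n\geq2$ and $d$, every dataset admits a map with average distortion $O(\sqrt{\log n})$. For $d\ge3$, some datasets require average distortion $\Omega(\sqrt{\log n})$. Both constants are absolute.*

*Proof idea.* By duality, it suffices to study a random walk on multisets with spectral gap one. In time $T$, the walk travels $O(\sqrt T)$ times its typical step length. After a random projection, the chart has polynomial size, so averages over the walk become nearly constant in time $O(\log n)$.

## 5 Limitations and Future Work

Our results are asymptotic, and we report no experiments. The constants deteriorate quickly with $p$ and $t$, and the polynomials have large degrees. The data structure depends on the database, so it does not bound the distortion of a fixed architecture such as FSW-GNN. The embedding in Theorem 4.1 is obtained by duality, and we do not show that it can be evaluated efficiently. We leave open whether a constant approximation is possible, and whether the guarantee for TMD can be made polynomial in the depth.

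# Appendix

## A Basic Lemmas

**Proof of Lemma 3.5.** Run the given channel, and condition on its outcome. Draw independent standard exponential variables $E_\sigma$, $\sigma\in\Sigma$, and set

$$h(X)=\operatorname{argmin}_\sigma E_\sigma/\nu_X(\sigma).$$

Given $X$, the symbol $h(X)$ has law $\nu_X$. Since $X\sim w$ is independent of $E=(E_\sigma)$,

$$H(h(X)\mid E)=I(X;h(X),E)\ge I(X;h(X)),$$

where $I$ denotes mutual information. Thus the gain does not decrease.

Put $\kappa=2+\log_2(1/\varepsilon)$. A query $Y$ sorts the symbols in increasing order of $E_\sigma/\hat\nu_Y(\sigma)$. It gives the $j$-th symbol a probability proportional to $j^{-\kappa}$. The normalizing sum is at most $1+2^{2-\kappa}\le e^\varepsilon$. If $h(X)$ has rank $J$, the new relative entropy is therefore at most $\varepsilon+\kappa\log J$.

Write $\nu=\nu_X$, $\hat\nu=\hat\nu_Y$, $\Delta=\mathrm{KL}(\nu\|\hat\nu)$ and $v=\frac12\|\nu-\hat\nu\|_1$. We may assume $\Delta<\infty$. The minimum $T=\min_\sigma E_\sigma/\nu(\sigma)$ is a standard exponential, independent of $h(X)$. Given $T$ and $h(X)=\sigma$, the variables $E_{\sigma'}-T\nu(\sigma')$, $\sigma'\ne\sigma$, are standard exponentials.

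Let $\Lambda=\nu(\sigma)/\hat\nu(\sigma)$. The symbol $\sigma'$ precedes $\sigma$ when $E_{\sigma'}<T\Lambda\hat\nu(\sigma')$. This has conditional probability at most $T(\Lambda\hat\nu(\sigma')-\nu(\sigma'))_+$. Hence

$$\mathbb E[J\mid h(X)=\sigma]\le1+\sum_{\sigma'}\big(\Lambda\hat\nu(\sigma')-\nu(\sigma')\big)_+\le\max(\Lambda,1)+v.$$

By Jensen's inequality, $\mathbb E\log J\le\mathbb E(\log\Lambda)_++v$. Moreover,

$$\mathbb E(\log\Lambda)_+=\Delta+\mathbb E(\log\Lambda^{-1})_+\le\Delta+\mathbb E(\Lambda^{-1}-1)_+\le\Delta+v.$$

Pinsker's inequality gives $2v\le\sqrt{2\Delta}$. So the expected new relative entropy is at most

$$\varepsilon+\kappa\big(\Delta+\sqrt{2\Delta}\big)\le2\varepsilon+\lambda\Delta,\qquad\lambda=\kappa+\frac{\kappa^2}{2\varepsilon}.$$

Averaging over the given channel and using (1) completes the proof. ∎

**Proof of Lemma 3.6.** For each $j$, leave the mass $\min(\gamma,\gamma')(j,\cdot)$ in place. The two remainders have equal mass, and we couple them arbitrarily. Since $\mathsf d(b,b')^p\le2^{p-1}(\mathsf d(z_j,b)^p+\mathsf d(z_j,b')^p)$, the total cost is at most

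$$2^{p-1}\sum_{j,b}|\gamma(j,b)-\gamma'(j,b)|\,\mathsf d(z_j,b)^p\le(2R_0)^p\|\nu_\gamma-\nu_{\gamma'}\|_1.\qquad∎$$

**Lemma A.1.** *Let $X,X'\sim w$ be independent. If $\|\nu_X-\nu_{X'}\|_1\ge\beta$ with probability at least $1/8$, then $\sum_Xw(X)\mathrm{KL}(\nu_X\|\bar\nu)\ge\beta^2/512$.*

*Proof.* By the inequalities of Pinsker and Jensen, the sum is at least

$$\tfrac12\big(\mathbb E\|\nu_X-\bar\nu\|_1\big)^2\ge\tfrac18\big(\mathbb E\|\nu_X-\nu_{X'}\|_1\big)^2\geq\beta^2/512.\qquad∎$$

## B Proof of Theorem 3.7

Set $\eta=8^{-2p}/512$ and $\varepsilon=\rho\eta/4$. Take $\lambda$ from Lemma 3.5, and put $\theta=\rho/(2\lambda)$ and $\rho_0=\theta/6$. We will construct a channel with

$$\mathrm{gain}\ge\eta,\qquad\mathrm{cost}\le\theta\cdot\mathrm{gain},\tag{2}$$

whose alphabet size and certificates are at most $O_{p,\rho}(1)\cdot(nM_0)^{C_1}$. This suffices, because after applying Lemma 3.5 the cost is at most $2\varepsilon+\lambda\theta\cdot\mathrm{gain}\le\rho\cdot\mathrm{gain}$. Throughout, the constant $C$ in $D$ is taken sufficiently large.

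Let $R$ be the smallest radius of a ball that is centered at a data point and has weight at least $1/2$. Let $Z$ be its center. By hypothesis, $R>Dr$. By minimality, every data point $X$ satisfies

$$w\{X':W_p(X,X')<R\}<1/2.\tag{3}$$

Let $S_0$ consist of the data points within distance $2R$ of $Z$.

### B.1 The data is spread radially

Suppose that $w(S_0)\le3/4$. For both data points and queries, use the Bernoulli distribution with parameter

$$f(X)=\tfrac14+\tfrac12\min\{1,(W_p(X,Z)/R-1)_+\}.$$

This parameter equals $1/4$ on weight at least $1/2$, and equals $3/4$ on weight at least $1/4$. By Lemma A.1, the gain is at least $1/512$. If $W_p(X,Y)\le r$, then

$$\mathrm{KL}(\nu_X\|\hat\nu_Y)\le\frac{(f(X)-f(Y))^2}{f(Y)(1-f(Y))}\le\frac2{D^2}.$$

Taking $a(X)=2/D^2$ gives (2). From now on we assume that $w(S_0)>3/4$.

### B.2 The codebook

Set

$$L=\lceil\log_2(128n)\rceil,\qquad K=\Big\lceil\max\big\{(en)^{256},\ M_0,\ (3L\cdot192^p)^{768/\theta}\big\}\Big\rceil.$$

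Since $L$ is logarithmic in $n$, we have $K=O_{p,\rho}(n^{256}M_0)$. The *scales* are the numbers $s=R2^{-l}$, $1\le l\le L$.

Let $U=\sum_Xw(X)\sum_{x\in X}\delta_x$, a measure of mass $n$. Call a data atom $x$ *popular at scale $s$* if the ball of radius $s$ around it has $U$-mass at least $1/K$. At each scale, greedily choose a maximal set of popular atoms with pairwise distances greater than $2s$. Their balls of radius $s$ are disjoint, so at most $nK$ atoms are chosen.

Let $Q$ consist of all chosen atoms and the atoms of $Z$. Then $|Q|\le n+nKL$, and

$$\text{a data atom }x\text{ with }\mathsf d(x,Q)>2s\text{ is not popular at scale }s.\tag{4}$$

Define

$$\mathrm{err}(X)=\Big(\sum_{x\in X}\mathsf d(x,Q)^p\Big)^{1/p},\qquad S_1=\{X\in S_0:\mathrm{err}(X)>R/16\}.$$

Note that $\mathrm{err}(X)\le W_p(X,Z)$.

For the last statement of the theorem, we take $Q=\Omega$ instead. Then $S_1$ is empty, and only the next case occurs. It uses no assumption on the ground space.

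### B.3 The codebook is accurate

Suppose that $w(S_1)\le1/32$. Use the chart at $(Z,3R,Q)$, whose alphabet has size $m\le1+n|Q|$. For every multiset $Y$ and every $\tau\ge0$, define

$$e(Y)=\min_{\gamma\in\Gamma}W_p(\mu_\gamma,Y),\qquad\mathcal C_\tau(Y)=\{\nu_\gamma:\gamma\in\Gamma,\ W_p(\mu_\gamma,Y)\le e(Y)+\tau\}.$$

The set $\mathcal C_\tau(Y)$ is nonempty, compact and convex. It is the affine image of a polynomial-size polytope, whose variables are $\gamma$ and a coupling of $\mu_\gamma$ with $Y$.

Put $\delta=R/D>r$. Both $W_p(\mu_\gamma,\cdot)$ and $e$ are $1$-Lipschitz, so

$$W_p(X,Y)\le r\quad\Longrightarrow\quad\mathcal C_\tau(X)\subseteq\mathcal C_{\tau+2\delta}(Y)\subseteq\mathcal C_{\tau+4\delta}(X).\tag{5}$$

Consider the convex program

$$\mathcal I(\tau)=\min\Big\{\sum_Xw(X)\,\mathrm{KL}(\nu_X\|\bar\nu):\ \nu_X\in\mathcal C_\tau(X)\text{ for every data point }X\Big\},$$

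where $\bar\nu=\sum_Xw(X)\nu_X$ as before.

**The range of $\mathcal I$.** We claim that

$$\eta\le\mathcal I(\tau)\le\log m\qquad\text{for }0\le\tau\le R/16.\tag{6}$$

The upper bound holds for every mutual information on this alphabet. For the lower bound, let $X,X'\sim w$ be independent. By (3), with probability at least $\frac34\cdot\frac14$, both lie in $S_0$ and $W_p(X,X')\ge R$. With probability at least $\frac3{16}-\frac2{32}=\frac18$, they also both avoid $S_1$.

For such an $X$, move every atom to its nearest point of $Q$. The resulting multiset is within $R/16$ of $X$, and hence within $3R$ of $Z$. It therefore equals $\mu_\gamma$ for some $\gamma\in\Gamma$, and so $e(X)\le R/16$. The same holds for $X'$.

Consequently, if $\gamma$ and $\gamma'$ define members of $\mathcal C_\tau(X)$ and $\mathcal C_\tau(X')$, then $W_p(\mu_\gamma,\mu_{\gamma'})\ge3R/4$. Lemma 3.6 gives $\|\nu_\gamma-\nu_{\gamma'}\|_1\ge8^{-p}$, and Lemma A.1 proves (6).

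**Choosing the enlargement.** Let $J=\lfloor D/64\rfloor$, so that $4\delta J\le R/16$. Since $D\ge C\log\log(nM_0)$, we have $(1-\theta)^J\log m<\eta$. By (6), some $\tau\in\{0,4\delta,\dots,4\delta(J-1)\}$ satisfies

$$\mathcal I(\tau+4\delta)\ge(1-\theta)\,\mathcal I(\tau).\tag{7}$$

**The channel.** Let $(\nu_X)$ attain $\mathcal I(\tau)$, and let $\pi$ be its weighted mean. Define

$$\hat\nu_Y=\operatorname*{argmin}_{\nu\in\mathcal C_{\tau+2\delta}(Y)}\mathrm{KL}(\nu\|\pi),\qquad a(X)=\mathrm{KL}(\nu_X\|\pi)-\min_{\nu\in\mathcal C_{\tau+4\delta}(X)}\mathrm{KL}(\nu\|\pi).$$

Then $0\le a(X)\le\log(2m)$. The query rule needs only $Z,R,Q,\tau$ and $\pi$. The gain is $\mathcal I(\tau)\ge\eta$.

To verify (1), let $W_p(X,Y)\le r$. By (5), $\nu_X$ is feasible for the program that defines $\hat\nu_Y$. First-order optimality gives

$$\sum_\sigma\big(\nu_X(\sigma)-\hat\nu_Y(\sigma)\big)\log\frac{\hat\nu_Y(\sigma)}{\pi(\sigma)}\ge0.$$

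Rearranging yields the Pythagorean inequality [9],

$$\mathrm{KL}(\nu_X\|\hat\nu_Y)\le\mathrm{KL}(\nu_X\|\pi)-\mathrm{KL}(\hat\nu_Y\|\pi).$$

The right side is at most $a(X)$, by the second inclusion in (5).

Finally, every family $(\nu'_X)$ with weighted mean $\bar\nu'$ satisfies

$$\sum_Xw(X)\mathrm{KL}(\nu'_X\|\pi)=\sum_Xw(X)\mathrm{KL}(\nu'_X\|\bar\nu')+\mathrm{KL}(\bar\nu'\|\pi).$$

Apply this to the minimizers in the definition of $a$. It shows that the cost is at most $\mathcal I(\tau)-\mathcal I(\tau+4\delta)$. Now (7) gives (2).

### B.4 The codebook is inaccurate

Suppose that $w(S_1)>1/32$.

**Sampling a rare atom.** For $X\in S_1$, call an atom $x_i$ *eligible* if $\mathsf d(x_i,Q)>R/(32n)$. The other atoms contribute at most $R/32$ to $\mathrm{err}(X)$ in $\ell_p$ norm, so

$$\sum_{i\text{ eligible}}\mathsf d(x_i,Q)^p\ge(R/32)^p.\tag{8}$$

Give the eligible atoms probabilities $\alpha_i$ proportional to $\mathsf d(x_i,Q)^p$. Since $\mathsf d(x_i,Q)\le2R$, each eligible atom has a unique scale $s_i$ with

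$$2s_i<\mathsf d(x_i,Q)\le4s_i.$$

Give this occurrence of $x_i$ the *mass* $w(X)\alpha_i$. Group all occurrences into classes according to their type and scale.

**A tree for each class.** Let $T_0=\lceil M_0\log K\rceil$. For a class of scale $s$, start with a root that contains the whole class. Split every node of mass at least $2/K$ and depth less than $T_0$. To split a node, apply a hard channel of the ground space to its normalized masses, with radius $s/D_0$, and create one child for each symbol.

This is allowed by Definition 3.3. Indeed, by (4), a ball of radius $s$ around a member of the class contains mass less than $1/K$.

Let $h_i$ be the leaf that contains the occurrence $x_i$, and let $A_i$ be the sum of its certificates along its path. For a ground point $y$, multiplying query probabilities along paths gives a distribution $\omega_{y,s}$ on the leaves of the tree of its type and of scale $s$. If that class is empty, set $\omega_{y,s}=\delta_*$. Applying (1) at successive nodes, conditionally on the earlier ones, gives

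$$\mathsf d(x_i,y)\le s_i/D_0\quad\Longrightarrow\quad\mathbb E\log\frac1{\omega_{y,s_i}(h_i)}\le\mathbb E\,A_i.\tag{9}$$

**The channel.** Let $\Sigma$ consist of all leaves and the symbol $*$. There are at most $nL$ roots, and at most $K/2$ split nodes at each depth. Thus $|\Sigma|\le1+nL+T_0KM_0/2$, and in particular $3|\Sigma|\le K^5$.

Set $\nu_X=\sum_i\alpha_i\delta_{h_i}$ for $X\in S_1$, and $\nu_X=\delta_*$ otherwise. For a query $Y$, put $\hat\alpha_i=\mathsf d(y_i,Q)^p/\mathrm{err}(Y)^p$, using uniform weights if $\mathrm{err}(Y)=0$. Define

$$\hat\nu_Y=\frac13\delta_*+\frac13\mathrm{Unif}(\Sigma)+\frac1{3L}\sum_{i=1}^n\sum_s\hat\alpha_i\,\omega_{y_i,s}.$$

**Certificates.** For $X\notin S_1$, we can take $a(X)=\log3$.

Now let $X\in S_1$ and $W_p(X,Y)\le r$, and number the atoms according to an optimal matching. Call an eligible index $i$ *good* if $\mathsf d(x_i,y_i)\le s_i/D_0$, and *bad* otherwise. This does not depend on the random trees.

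For good $i$ we have $\mathsf d(y_i,Q)\ge\mathsf d(x_i,Q)/2$. Also, $\mathrm{err}(Y)\le W_p(Y,Z)\le3R$. Together with (8), this gives $\alpha_i/\hat\alpha_i\le192^p$.

For bad $i$ we have $\mathsf d(x_i,Q)<4D_0\,\mathsf d(x_i,y_i)$. By (8), and since $D\geq128D_0$,

$$\sum_{i\text{ bad}}\alpha_i\le(128D_0r/R)^p\le128D_0/D.$$

The distribution $\hat\nu_Y$ dominates $\sum_iu_i$, where $u_i=\frac{\hat\alpha_i}{3L}\omega_{y_i,s_i}$ for good $i$, and $u_i=\frac{\alpha_i}3\mathrm{Unif}(\Sigma)$ for bad $i$. The log-sum inequality, applied to each symbol, gives

$$\mathrm{KL}(\nu_X\|\hat\nu_Y)\le\sum_i\alpha_i\log\frac{\alpha_i}{u_i(h_i)}.$$

By (9), condition (1) therefore holds with

$$a(X)=\log(3L\cdot192^p)+\sum_i\alpha_iA_i+\frac{640D_0}D\log K.\tag{10}$$

Since $A_i\le T_0M_0$, these certificates are polynomially bounded.

**Gain and cost.** Given the trees, draw $X\sim w$ and $\sigma\sim\nu_X$. Let $\bar H$ be the expectation of $H(\sigma)$ over the trees. Write $g_v$ for the gain of the channel used at a node $v$, and put

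$$G=\mathbb E\sum_{v\text{ split}}\mathrm{mass}(v)\,g_v.$$

The chain rule for entropy gives $G\le\bar H$. The bound on the cost at each node gives

$$\mathbb E\sum_{X\in S_1}w(X)\sum_i\alpha_iA_i\le\rho_0G\le\theta\bar H/6.\tag{11}$$

Let $\beta$ be the expected total mass of the leaves at depth $T_0$. Each $g_v$ is at least $1/M_0$, so $\bar H\ge G\ge\beta\log K$. Every other leaf has mass less than $2/K$, so also $\bar H\ge(\frac1{32}-\beta)\log(K/2)$. Combining these bounds,

$$\bar H\ge\tfrac1{64}\log(K/2)\ge\tfrac1{128}\log K\ge2(1+\log n).\tag{12}$$

Each $\nu_X$ is supported on at most $n$ symbols. The gain of our channel is therefore at least $\bar H-\log n\ge\bar H/2\ge1$.

By (12) and the choice of $K$, the first term of (10) is at most $\theta\bar H/6$. So is the last term, because $D\ge CD_0$. With (11), the cost is at most $\theta\bar H/2$. This proves (2) and completes the proof of Theorem 3.7. ∎

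**Remark B.1 (Precision).** Convex optimization is needed only in Section B.3. Rounding the coefficients so that each $W_p(\mu_\gamma,Y)$ changes by at most $\delta$ only changes the constants in (5) and (6). The ellipsoid method [12] then finds feasible points with objective error $\xi$, in time polynomial in the input length and $\log(1/\xi)$.

By the Pythagorean and Pinsker inequalities, the computed query distribution is within $\sqrt{2\xi}$ of $\hat\nu_Y$ in $\ell_1$. All probabilities are at least $1/(2m)$, so this changes (1) by at most $2m\sqrt{2\xi}$. We add these errors to the certificates. An inverse-polynomial $\xi$ makes them negligible compared with $\theta\eta$.

## C Proof of Theorem 3.4

Put $B=\rho\log N$ and $T=\lceil16M\log N\rceil$.

**One tree.** We build a random tree on a subset $S$ of the database. At a node of depth less than $T$, perform the following steps.

1. While some remaining point has at least half of the remaining points within distance $Dr$, store it as a *center* and remove all those points. This happens $O(\log N)$ times.
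2. If points remain, apply the channel of Definition 3.3 to their uniform distribution. Create a child for each symbol that is used.

Points that reach depth $T$ are *unfinished*. The tree has at most $NT+1$ nodes. Let $A(X)$ be the sum of the certificates of $X$ along its path.

Follow a uniformly random $X\in S$. Consider the logarithm of the number of points in its current node, and set this quantity to zero once $X$ is removed. Step 1 does not increase it. Step 2 decreases its conditional expectation by exactly the gain of the channel.

Hence the expected sum of the gains along the path is at most $\log N$. It follows that $\mathbb E\,A(X)\le B$. Since each gain is at least $1/M$, it also follows that $X$ is unfinished with probability at most $1/16$. For a fixed $X$, define

$$b(X)=\mathbb E\big[A(X)+16B\cdot\mathbf 1\{X\text{ is unfinished}\}\big].$$

The average of $b$ over $S$ is at most $2B$. Thus at least half of the points satisfy $b(X)\le4B$.

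**Searching a tree.** A query $Y$ assigns to each node the product of the query probabilities along the path to it. It visits all nodes for which this product is at least $e^{-16B}$. It reports any center it finds within distance $(D+1)r$. The products at a given depth sum to at most one, so the query visits at most $(T+1)N^{16\rho}$ nodes.

Suppose that $Y$ is within distance $r$ of a point $X$ with $b(X)\le6B$. Let $e^{-\Pi}$ be the product along the path of $X$. By (1), $\mathbb E\,\Pi\le\mathbb E\,A(X)$. By Markov's inequality, with probability at least $5/8$, the point $X$ is not unfinished and $\Pi<16B$. In this event, the query visits the node where $X$ was removed. A center stored there is within distance $(D+1)r$ of $Y$.

**Serving all points.** The random variable that defines $b(X)$ is known during preprocessing, and lies in $[0,TM+16B]$. By Hoeffding's inequality, polynomially many trial trees estimate every $b(X)$ to within $B$, with failure probability at most $1/(4N^2)$.

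Declare the $\lceil|S|/2\rceil$ points with the smallest estimates to be *served*. If the estimates are accurate, each served point has $b(X)\le6B$. Discard the trial trees, and store $\lceil\log_2N\rceil+1$ fresh independent trees on $S$. Then repeat with the unserved points.

Starting from the whole database, there are at most $\log_2N+1$ rounds. A query searches all stored trees. Inaccurate estimates contribute at most $1/(2N)$ to its failure probability, and the trees of the round that serves its neighbor contribute at most $1/(2N)$. There are $O(\log^2N)$ stored trees, which gives the stated space and time bounds. ∎

## D Proof of Theorem 3.1

The base case uses the stable-distribution hash of Datar et al. [10], a locality-sensitive hash in the sense of [14].

**Lemma D.1.** *For $q\in[1,2]$ and $\rho\in(0,1)$, the space $\ell_q^d$ is $(\rho,D,8)$-splittable, with $D$ depending only on $q$ and $\rho$.*

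*Proof.* Let $g\in\mathbb R^d$ have independent entries with characteristic function $e^{-|u|^q}$, and let $b$ be uniform on $[0,1]$. Define

$$h(x)=\lfloor\langle g,x\rangle/(Dr)+b\rfloor\bmod2.$$

Given $u=\langle g,x-y\rangle/(Dr)$, the probability that $h(x)\ne h(y)$ is $\mathrm{dist}(u,2\mathbb Z)$. This lies between $(1-\cos\pi u)/\pi$ and $\min(1,|u|)$.

Points at distance greater than $Dr$ are therefore separated with probability at least $(1-e^{-\pi^q})/\pi>1/4$. Entropy is at least the probability that two independent samples differ, so the gain is at least $1/8$.

Points at distance at most $r$ are separated with probability at most $\kappa=\mathbb E\min(1,|g_1|/D)$. Put $\varepsilon=\rho/16$. Let a query $y$ assign probability $e^{-\varepsilon}$ to $h(y)$, and the rest to the other symbol. Then (1) holds with $a=\varepsilon-\kappa\log(1-e^{-\varepsilon})$. Since $\kappa\to0$ as $D\to\infty$, we have $a\le\rho/8$ for large $D$. ∎

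The first row of Theorem 3.1 follows from Lemma D.1 and Theorems 3.7 and 3.4, with $\rho/16$ in place of $\rho$. The second row follows from the last statement of Theorem 3.7 and from Theorem 3.4.

For the third row, define

$$\mathcal T_1=\ell_1^d,\qquad\mathcal T_{j+1}=\mathcal S_1(\ell_1^d)\times\mathcal S_n(\mathcal T_j),$$

with $p=1$. Pad a tree recursively with blank children until it is a complete $n$-ary tree of depth $j$. By induction on $j$, this maps trees of depth at most $j$ into $\mathcal T_j$ and preserves their distances. Hence $\mathrm{TMD}^t$ equals the distance in $\mathcal S_n(\mathcal T_t)$. Points of this space have size $O(n^td)$.

Apply Theorem 3.7 a total of $t$ times, choosing the parameters $\rho_0$ from the outermost level inward. Each application replaces $M_0$ by a polynomial in $nM_0$, and replaces $D_0$ by $O(D_0+\log\log n)$. For fixed $t$ we obtain $M=\mathrm{poly}(n)$ and $D=O(\log\log n)$. Theorem 3.4 completes the proof. ∎

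## E Proof of Theorem 4.1

### E.1 A Poincaré inequality

**Lemma E.1.** *Let $(X_u)$ be a dataset in $\mathcal S_n(\ell_2^d)$ with weights $w_u$. Let $c_{uv}=c_{vu}\ge0$ satisfy*

$$\mathrm{Var}_w(f)\le\tfrac12\sum_{u,v}c_{uv}(f_u-f_v)^2\quad\text{for all real }f.\tag{13}$$

*Put $\mathcal V=\sum_{u,v}w_uw_vW_2(X_u,X_v)^2$ and $\mathcal E=\sum_{u,v}c_{uv}W_2(X_u,X_v)^2$. Then $\mathcal V\le O(\log n)\,\mathcal E$.*

*Proof.* We first prove the bound $O(d+\log n)\,\mathcal E$. Let $P_T$ be the transition matrix at time $T$ of the Markov chain with jump rates $c_{uv}/w_u$. By (13), its spectral gap is at least one.

**Speed of the walk.** We use the Markov type inequality for Wasserstein spaces [2, 22],

$$\sum_{u,v}w_uP_T(u,v)\,W_2(X_u,X_v)^2\le T\mathcal E.\tag{14}$$

To recall its proof, fix an optimal matching for each unordered pair $\{u,v\}$. Lift the chain to pairs consisting of an index $u$ and an ordering of the atoms of $X_u$, carrying the ordering along the matchings. The lifted chain is reversible. Let $-\tilde L$ be its generator, and let $\Phi$ send a state to its ordered list of atoms in $\mathbb R^{nd}$. The left side of (14) is at most

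$$2\langle\Phi,(1-e^{-T\tilde L})\Phi\rangle\le2T\langle\Phi,\tilde L\Phi\rangle=T\mathcal E.$$

**Rounding into a chart.** Put $R=\sqrt{\mathcal V}$, which we may assume is positive. Choose a data point $Z$ such that $f_u=W_2(X_u,Z)$ satisfies $\sum_uw_uf_u^2\le R^2$. By (13),

$$\sum_uw_u(f_u-R)_+^2\le\mathrm{Var}_w(f)\le\mathcal E.$$

Let $Q$ consist of the points $z_j+b$ with

$$b\in\tfrac{s}{100\sqrt d}\,\mathbb Z^d,\qquad\|b\|\le s,\qquad s\in\{R2^{-l}:0\le l\le\lceil\log_2n\rceil\}.$$

By a volume estimate, there are $e^{O(d)}$ vectors $b$ for each $s$. The chart at $(Z,R,Q)$ therefore has $\log m=O(d+\log n)$.

Match $Z$ optimally to $X_u$. Shrink the displacement vectors $v_j$, if necessary, so that $\sum_j\|v_j\|^2\le R^2$. This moves $X_u$ by at most $(f_u-R)_+$. Next, round the coordinates of each $v_j$ toward zero, using the smallest scale $s\ge\|v_j\|$. This does not increase $\|v_j\|$, and changes $v_j$ by at most $(2\|v_j\|+R/n)/100$. We obtain $\gamma_u\in\Gamma$ with

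$$W_2(X_u,\mu_{\gamma_u})\le(f_u-R)_++0.03R.$$

**Mixing.** Put $\gamma'_u=\sum_vP_T(u,v)\gamma_v$ and $\bar\gamma=\sum_vw_v\gamma_v$. By the convexity of $W_2^2$, Minkowski's inequality and (14),

$$\Big(\sum_uw_uW_2(X_u,\mu_{\gamma'_u})^2\Big)^{1/2}\le\sqrt{T\mathcal E}+\sqrt{\mathcal E}+0.03R.$$

The map $\gamma\mapsto\nu_\gamma$ is affine. Lemma 3.6 and the spectral gap, applied to each coordinate of $\nu_{\gamma_u}$, give

$$\sum_uw_uW_2(\mu_{\gamma'_u},\mu_{\bar\gamma})^2\le4R^2\sum_uw_u\|\nu_{\gamma'_u}-\nu_{\bar\gamma}\|_1\le4R^2\sqrt m\,e^{-T}.$$

For $T=\log(400\sqrt m)$, this is at most $(0.1R)^2$. The triangle inequality through $\mu_{\bar\gamma}$ now gives

$$R\le2\big(\sqrt{T\mathcal E}+\sqrt{\mathcal E}+0.13R\big).$$

Thus $\mathcal V\le O(d+\log n)\,\mathcal E$.

**Removing the dimension.** Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries, where $k=O(\log n)$ is sufficiently large. Fix two multisets $X,Y$. By the Gaussian tail bound, with probability at least $1/2$, none of the $n^2$ differences $x_i-y_j$ shrinks by more than a factor of two. Also, $G$ preserves squared lengths in expectation. Hence

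$$\tfrac18W_2(X,Y)^2\le\mathbb E\,W_2(GX,GY)^2\le W_2(X,Y)^2.$$

Apply the bound in dimension $k$ to $(GX_u)$, and take expectations. ∎

### E.2 The upper bound

Merge equal data points. Consider the semidefinite program that maximizes $\sum_{u,v}w_uw_v\|F_u-F_v\|^2$ subject to $\|F_u-F_v\|^2\le W_2(X_u,X_v)^2$ for $u\ne v$. It is strictly feasible. By Lagrange duality, its value equals $\sum_{u,v}c_{uv}W_2(X_u,X_v)^2$ for some multipliers that satisfy (13). By Lemma E.1, this value is $\Omega(\mathcal V/\log n)$.

It remains to define $F$ outside the dataset. Given finitely many additional multisets, give them weights that tend to zero and pass to a limit. This produces a suitable map on every finite superset of the dataset. The kernels $\|F(X)-F(Y)\|^2$ take values in the compact intervals $[0,W_2(X,Y)^2]$. Being the squared distance of a map into Hilbert space is a closed condition that is tested on finite subsets [20]. Tychonoff's theorem therefore gives a suitable map on the whole space.

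### E.3 The lower bound

We adapt the construction of [2]. Take a $3$-regular expander on $[k]$, with graph distance $d_G$. For each vertex $i$, let $K_i\subset\mathbb R^3$ be the union of the segments

$$[0,k^2]\times\{ki\}\times\{0\},\qquad\{ki\}\times[0,k^2]\times\{k\},\qquad\{(ki,ki)\}\times[0,k],$$

and of the segments $\{(kj,ki)\}\times[0,k-1]$ for the neighbors $j$ of $i$. Each $K_i$ is connected. For $i\ne j$, the distance between $K_i$ and $K_j$ is $1$ if $i$ and $j$ are adjacent, and at least $k$ otherwise.

Let $B$ consist of the $O(k^5)$ points of $k^{-2}\mathbb Z^3$ that lie in $\bigcup_iK_i$. Form $X_i$ by adding to $B$ one more copy of $(ki,ki,0)$.

If $i$ and $j$ are adjacent, we can transform $X_i$ into $X_j$ by shifting points along a path. This takes $O(k^4)$ moves of length $k^{-2}$ and one move of length $1$. Thus $W_2(X_i,X_j)^2=O(1)$.

For arbitrary $i$ and $j$, define $\phi=d_G(i,l)$ on $K_l$. Then $\phi(y)-\phi(x)\le\|x-y\|^2$ on $B$. Summing over a matching gives $W_2(X_i,X_j)^2\ge d_G(i,j)$.

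Under uniform weights, it follows that $\mathbb E\,W_2(X,X')^2=\Omega(\log k)$. On the other hand, the spectral gap of the expander gives $\mathbb E\|F(X)-F(X')\|^2=O(1)$ for every $1$-Lipschitz $F$. For large $n$, choose $k=\Theta(n^{1/5})$ and repeat points of $B$ until each multiset has exactly $n$ points. Both estimates remain valid, so the average distortion is $\Omega(\sqrt{\log n})$. ∎

## References

[1] A. Andoni, P. Indyk and R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.

[2] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018. arXiv:1509.08677.

[3] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.

[4] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. *FOCS*, 2018.

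[5] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[6] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

[7] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[8] C.-Y. Chuang and S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[10] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

[11] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

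[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. Syst. Sci.*, 2001.

[14] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

[15] P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

[16] R. Jayaram, E. Waingarten and T. Zhang. Data-dependent LSH for the Earth Mover's Distance. *STOC*, 2024.

[17] D. Kush, A. Nikolov and H. Tang. Near neighbor search via efficient average distortion embeddings. *SoCG*, 2021.

[18] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

[19] A. Naor. An average John theorem. *Geom. Topol.*, 2021.

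[20] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[21] Y. Sverdlov. *Improving fine-grained expressivity of graph neural networks*. PhD thesis, Technion, 2026. arXiv:2611.20020. The chapter on FSW-GNN is joint work with Y. Davidson, N. Dym and T. Amir.

[22] V. Zolotov. Markov type constants, flat tori and Wasserstein spaces. *Geom. Dedicata*, 2018.
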